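\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{First-order Optimality Suffices for the Infinite Mixture of Experts,\\ up to a Sharp Threshold in the Gate Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric maximum likelihood estimator (NPMLE) of a covariate-dependent prior proposed by Okazaki and Yano is a softmax-gated mixture with an unrestricted number of experts. Its log-likelihood is not concave in the mixing measure, so algorithms can only check a necessary first-order condition. We determine when this condition is also statistically sufficient. In a correctly specified population, every stationary point is a global maximizer. With $n$ observations and true gate slopes satisfying $|\gamma^\top z|\le r$, every stationary point has squared Hellinger error at most $e^{4r}/n$, up to factors polynomial in $\log n$ and in the slope bound of the fit. The result needs no separation or initialization and extends to an oracle inequality under misspecification. The constant $4$ is optimal, which yields a phase transition at $r=\frac14\log n$. Below it all stationary points are consistent. Above it inconsistent local maxima can occur, although the global maximizer keeps a nearly parametric rate. Approximate stationarity can be reached in polynomial time in fixed dimension. Finally, even when the gates and the experts use the same continuous covariates, stationary points recover every prior in the class that is carried by a set of zero length, whereas a prior on a circle can be unidentifiable.
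\end{abstract}

\section{Introduction}

Suppose that each of $n$ independent units supplies a response $y_i$, explanatory variables $x_i\in\mathbb R^p$, and gate covariates $z_i\in\mathbb R^d$, which may overlap with $x_i$. \citet{OY} describe the heterogeneity of the units by
\begin{equation}\label{eq:model}
y_i\mid\beta_i\sim\psi(\cdot\,;x_i^\top\beta_i),\qquad
\beta_i\sim G_H(\cdot|z_i),\qquad
G_H(A|z)=\frac{\int_{A\times\Gamma}e^{\gamma^\top z}\dd H(\beta,\gamma)}{\int_{B\times\Gamma}e^{\gamma^\top z}\dd H(\beta,\gamma)},
\end{equation}
where $\psi$ is the density of a generalized linear model and $H$ is a probability measure on a compact set $B\times\Gamma$. They call these priors the infinite Mixture-of-Expertizing (iMoE) class and estimate $H$ by maximizing the marginal log-likelihood $\ell(H)$. A measure with $J$ atoms gives the usual softmax-gated Mixture of Experts (MoE) with $J$ experts.

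Without gate covariates, $\ell$ is concave. A fit is then optimal as soon as no additional atom increases the likelihood to first order \citep{Lindsay}, and the computation of the classical NPMLE rests on this fact. The denominator in \eqref{eq:model} destroys concavity. Okazaki and Yano prove that the first-order condition remains necessary, use it as a stopping rule, and point out that the classical proof of sufficiency breaks down. The estimator that is actually computed therefore has no guarantee. They also leave open consistency, convergence rates, and the identifiability of continuous priors.

In this paper, we find the statistical price of stopping at a stationary point. Let $|\gamma^\top z|$ be bounded by $r$ for the true mixing measure and by $R\ge r$ for the fitted one. Theorems \ref{thm:main} and \ref{thm:lower} show that, over all designs and up to factors $n^{o(1)}$ when $R=n^{o(1)}$,
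\begin{equation}\label{eq:informal}
\text{squared Hellinger error of the worst stationary point}\ \approx\ \min\Bigl\{1,\frac{e^{4r}}{n}\Bigr\}.
\end{equation}
The global maximizer has error at most $n^{-1+o(1)}$. For fixed $R$, every stationary point attains the rate $(\log n)^{p+d+1}/n$, and its log-likelihood is within a power of $\log n$ of the global maximum. The true number of experts may be infinite, and the experts may be arbitrarily close. The exponent in \eqref{eq:informal} involves only the true slopes, so a generous choice of $\Gamma$ costs only a polynomial factor.

The upper bound starts from an identity. Averaging the directional derivative at $H$ over the true mixing measure gives a \emph{positively weighted} sum of likelihood ratios minus one, whose mean is a weighted $\chi^2$-divergence. Among the many mixing measures that represent the true prior, we choose one adapted to $H$ for which the weights vary by a factor of at most $e^{4r}$. The lower bound shows that this whole range matters: three units at one end of the covariate range can hide a misfit on all the other units.

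\subsection{Literature review and contributions}

\emph{NPMLE for regression.} With a prior common to all units, \citet{JG} prove the rate $(\log n)^{p+1}/n$ for Gaussian experts. \citet{LZB} obtain rates and a globally convergent algorithm for logistic experts. Both likelihoods are concave in the mixing measure. The bounded transform of the likelihood ratio used below comes from the theory of convex models \citep{vdG}, for which Hellinger oracle inequalities are known \citep{BB}. We obtain such an inequality for all stationary points of a nonconvex model.

\emph{Mixture of Experts.} Existing rates for softmax gates concern global maximizers with a bounded number of experts \citep{NNH} or posterior distributions \citep{BNHR}. Algorithmic results include moment methods followed by EM \citep{Makkuva} and local analyses of EM \citep{FMS}. The closest global result is that of \citet{CVD}. They prove convergence of overparameterized gradient EM for the population \emph{joint} likelihood of covariates and response, when the covariates form well-separated Gaussian clusters. Their iteration bound is polynomial in the dimension, which our running time is not. Our results concern the conditional likelihood of a finite sample, with an arbitrary bounded design and no separation.

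\emph{Nonconvex landscapes.} Finite Gaussian mixtures have bad local maxima even in the population \citep{Jin}, and sample likelihoods can have bad maxima that the population lacks \citep{Balanov}. The standard theory of infinitely wide models assumes convexity in the measure \citep{CB}, which fails here. The nearest precedent for our identity is in system identification, where the ratio of the true and fitted denominators of a transfer function controls the gradient \citep{HMR}. That a softmax MoE is unchanged when its numerator and denominator receive a common factor is also known; see \citet{ZZ}. To our knowledge, neither the statistical sufficiency of the first-order condition nor the threshold in \eqref{eq:informal} has been established before.

\subsection{Organization}

Section \ref{sec:npmle} defines stationarity and treats the population problem. Section \ref{sec:alg} gives two ways to reach a stationary point. Section \ref{sec:theory} contains the finite-sample bound, its sharpness, and the recovery of the prior. Section \ref{sec:disc} discusses limitations. Appendix \ref{app:net} bounds the entropy of the class, and Appendix \ref{app:proofs} collects the remaining proofs.

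\section{Covariate-dependent NPMLE and its stationary points}\label{sec:npmle}

\subsection{The iMoE class}

We write the expert density as $\psi(y;\eta)=\exp\{y\theta(\eta)-b(\theta(\eta))\}$ with respect to a measure $\lambda$ on $\mathbb R$. The dispersion is known and absorbed into this notation. Let $B,\mathcal X\subset\mathbb R^p$ be compact. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, let $\mathcal Z$ be the unit ball of its dual norm, and put
\[
\Gamma_R=\{\gamma:\|\gamma\|\le R\},\qquad \cP_R=\{\text{probability measures on }B\times\Gamma_R\}.
\]
Thus $|\gamma^\top z|\le R$ on $\Gamma_R\times\mathcal Z$. After rescaling, this covers any bounded design, with $\Gamma$ a ball or a box. We fit over $\cP_R$ with $R>0$.

\begin{condition}\label{cond:basic}
The design satisfies $(x_i,z_i)\in\mathcal X\times\mathcal Z$. A compact interval $\mathcal I$ contains $x^\top\beta$ for all $x\in\mathcal X$ and $\beta\in B$. The map $\theta$ is real analytic near $\mathcal I$, and $\theta(\mathcal I)$ lies in the interior of the natural parameter space.
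\end{condition}

Condition \ref{cond:basic} is assumed throughout. It covers Gaussian, logistic and probit experts, and Poisson, negative binomial and gamma experts with the log link. Unless stated otherwise, constants $C$ depend only on $\psi$, $\lambda$, $\mathcal I$, $B$, $\mathcal X$ and the normed space $(\mathbb R^d,\|\cdot\|)$. They do not depend on $n$, $r$, $R$ or the design. Define
\[
\Lambda_H(z)=\int e^{\gamma^\top z}\dd H,\qquad
\Xi_H(y|x,z)=\int e^{\gamma^\top z}\psi(y;x^\top\beta)\dd H,\qquad
f_H=\frac{\Xi_H}{\Lambda_H}.
\]
We write $f_{H,i}=f_H(\cdot|x_i,z_i)$, so that $\ell(H)=\sum_i\log f_{H,i}(y_i)$. This function is continuous on the weakly compact set $\cP_R$.

\subsection{The first-order optimality condition}

The derivative of $\ell$ at $H$ toward a point mass at $(\beta,\gamma)$ equals $P_H(\beta,\gamma)-S_H(\gamma)$, where
\begin{equation}\label{eq:PS}
P_H(\beta,\gamma)=\sum_{i=1}^n\frac{e^{\gamma^\top z_i}}{\Lambda_H(z_i)}\,\frac{\psi(y_i;x_i^\top\beta)}{f_{H,i}(y_i)},\qquad
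S_H(\gamma)=\sum_{i=1}^n\frac{e^{\gamma^\top z_i}}{\Lambda_H(z_i)}.
\end{equation}
Theorem 1 of \citet{OY} states that a global maximizer satisfies $P_H\le S_H$ everywhere, with equality on its support.

\begin{definition}[Stationarity]\label{def:stat}
For $\cD\subset B\times\Gamma_R$, the \emph{gap} of $H\in\cP_R$ on $\cD$ is
\[
\Delta_{\cD}(H)=\sup_{(\beta,\gamma)\in\cD}\Bigl(\frac{P_H(\beta,\gamma)}{S_H(\gamma)}-1\Bigr)_+ .
\]
We put $\Delta=\Delta_{B\times\Gamma_R}$ and call $H$ \emph{stationary} if $\Delta(H)=0$. We call $H$ a \emph{local maximizer} if, for some $\epsilon>0$, every $H'\in\cP_R$ with $\max_i|f_{H',i}(y_i)-f_{H,i}(y_i)|<\epsilon$ satisfies $\ell(H')\le\ell(H)$.
\end{definition}

The quantity $n\Delta_\cD$ is the one monitored by the Grid-EXMoE algorithm of Okazaki and Yano. Our notion of local maximizer does not depend on the parameterization. It implies local maximality in the weak topology, and hence stationarity.

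The next proposition takes the place of concavity.

\begin{proposition}[Weighted comparison]\label{prop:compare}
Let $0\le r\le R$, $H\in\cP_R$ and $H^*\in\cP_r$. Put $\rho=1-r/R$ and
\begin{equation}\label{eq:omega}
\omega(z)=e^{-2r}\,\frac{\Lambda_{H^*}(z)\Lambda_H(\rho z)}{\Lambda_H(z)}.
\end{equation}
Then $e^{-4r}\le\omega\le1$ on $\mathcal Z$, and for every data set
\begin{equation}\label{eq:compare}
\sum_{i=1}^n\omega(z_i)\Bigl(\frac{f_{H^*,i}(y_i)}{f_{H,i}(y_i)}-1\Bigr)\le n\Delta(H).
\end{equation}
If $r=R$, then $\Delta$ may be replaced by $\Delta_\cD$ for any set $\cD$ carrying $H^*$.
\end{proposition}

For the population problem, let $(x,z)$ have a law $\mu$ on $\mathcal X\times\mathcal Z$, and let $y$ have conditional density $f_{H^*}$. Define $\Delta_\mu$ in the same way as $\Delta$, with expectations replacing the sums in \eqref{eq:PS}. Write $\chi^2(g\,\|\,f)=\int g^2/f\dd\lambda-1$.

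\begin{theorem}[Sufficiency in the population]\label{thm:pop}
If $H^*\in\cP_r$ and $r\le R$, then every $H\in\cP_R$ satisfies
\[
\E_\mu\,\chi^2\bigl(f_{H^*}(\cdot|x,z)\,\big\|\,f_H(\cdot|x,z)\bigr)\le e^{4r}\Delta_\mu(H).
\]
In particular, every stationary point of the population log-likelihood is a global maximizer.
\end{theorem}

This bound does not depend on the dimension. Its proof uses only that the experts are positive densities, so it applies to nonlinear experts as well.

\section{Estimation procedure}\label{sec:alg}

Let $\cD=\{(\beta_j,\gamma_j)\}\subset B\times\Gamma_R$ be a finite dictionary. For $H=\sum_j\alpha_j\delta_{(\beta_j,\gamma_j)}$, let $P_j$ and $S_j$ be the values of \eqref{eq:PS} at the $j$-th point. We consider two updates.
\begin{itemize}
\item \emph{Vertex update.} Choose $j$ maximizing $P_j/S_j$, put $t=1/S_j-1/P_j$, and replace $H$ by $(H+t\delta_{(\beta_j,\gamma_j)})/(1+t)$. This is the classical vertex direction method with an explicit step size.
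\item \emph{MM update.} Replace every $\alpha_j$ by $\alpha_jP_j/S_j$ and normalize. This is the update that Okazaki and Yano use as a warm start.
\end{itemize}

\begin{proposition}[Reaching stationarity]\label{prop:alg}
Let $Y=1+\max_i|y_i|$ and $0<\tau\le1$.
\begin{enumerate}
\item[(i)] From any initial weights, the vertex update reaches $\Delta_\cD\le\tau$ within $CnY/\tau^2$ steps.
\item[(ii)] From any strictly positive initial weights, the MM iterates converge to a measure with $\Delta_\cD=0$.
\item[(iii)] If every point of $B\times\Gamma_R$ is within Euclidean distance $1/n$ of $\cD$, then $1+\Delta\le(1+\Delta_\cD)e^{CY/n}$.
\end{enumerate}
\end{proposition}

Under the model, $Y\le C\log n$ with probability at least $1-n^{-2}$. The vertex update with $\tau=1/n$ then gives $\Delta(H)\le C(\log n)/n$ after $O(n^3\log n)$ steps, on a dictionary of $O(n^p(1+nR)^d)$ points. For fixed $p$ and $d$, the number of arithmetic operations is polynomial in $n$ and $R$. A gap of this size does not change the bounds below.

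\section{Theoretical results}\label{sec:theory}

\subsection{Accuracy of every stationary point}

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2\dd\lambda$, and let $h_n^2(f,g)=n^{-1}\sum_ih^2(f_i,g_i)$ be its average over the design. Put
\[
\cE_n=(R+\log n)^{d/2}(\log n)^{p+d/2+1}.
\]

\begin{theorem}[Statistical sufficiency of the first-order condition]\label{thm:main}
Let $n\ge3$, $0\le r\le R\le n^2$ and $t>0$. Fix any design, and let the $y_i$ be independent with arbitrary densities $q_i$. With probability at least $1-2e^{-t}$, simultaneously for all $H\in\cP_R$ and all $H^*\in\cP_r$,
\begin{equation}\label{eq:main}
h_n^2(q,f_H)\le Ce^{4r}\Bigl\{\Delta(H)+h_n^2(q,f_{H^*})+\frac{\cE_n+t}{n}\Bigr\}.
\end{equation}
If $r=R$, then on the same event $\Delta$ may be replaced by $\Delta_\cD$ for any set $\cD$ carrying $H^*$.
\end{theorem}

The theorem applies to a fit produced by any algorithm from any initial value. In its last assertion, $\cD$ may depend on the data. It therefore covers Grid-EXMoE with its random exemplars: once the stopping rule is met, the output competes with the best mixture on its own dictionary.

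The gap also bounds the distance to the maximum of the likelihood, as it does in the concave case.

\begin{corollary}[Global maximizers and the likelihood gap]\label{cor:gap}
In the setting of Theorem \ref{thm:main}, suppose that $q=f_{H^*}$ with $H^*\in\cP_r$. With probability at least $1-6/n$, every global maximizer $\hat H$ satisfies $h_n^2(q,f_{\hat H})\le C\cE_n/n$, and every $H\in\cP_R$ satisfies
\[
\ell(\hat H)-\ell(H)\le Ce^{4r}(\log n)\{n\Delta(H)+\cE_n\}.
\]
\end{corollary}

\subsection{The threshold}

The factor $e^{4r}$ does not appear in the bound for global maximizers. For local maximizers it is unavoidable, even when the truth has two experts.

\begin{theorem}[Sharpness]\label{thm:lower}
Consider the experts $N(x^\top\beta,1)$ with $B=[0,1]^3$, $\mathcal X=[-1,1]^3$ and $\mathcal Z=[-1,1]$. For every $\varepsilon\in(0,1)$ there are $c,r_0,n_0>0$ with the following property. For all $R\ge r\ge r_0$ and $n\ge n_0$, there are a design and a two-point measure $H^*\in\cP_r$ such that, with probability at least $1/30$ under $f_{H^*}$, the log-likelihood has a local maximizer $H_0\in\cP_R$ with
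\[
h_n^2(f_{H^*},f_{H_0})\ge c\min\Bigl\{1,\frac{e^{(4-\varepsilon)r}}{n}\Bigr\}.
\]
\end{theorem}

To see the phase transition, take a correctly specified model with $r=\kappa\log n$ and $r\le R=n^{o(1)}$. If $0<\kappa<1/4$, then with probability tending to one every stationary point has error at most $n^{4\kappa-1+o(1)}$, and this exponent cannot be lowered. If $\kappa>1/4$, then some designs produce local maximizers whose error stays bounded away from zero. In both cases the global maximizer has error at most $n^{-1+o(1)}$.

Above the threshold, the exponential factor can be avoided by splitting the covariate space. For $r\ge1$, partition $\mathcal Z$ into at most $(3r)^d$ cells, the $k$-th lying within dual distance $1/r$ of a point $c_k$. In each cell, fit a separate measure in $\cP_1$ with gate covariates $r(z_i-c_k)$.

\begin{corollary}[Steep gates]\label{cor:cells}
Suppose that $q=f_{H^*}$ with $H^*\in\cP_r$, $r\ge1$ and $n\ge3$. With probability at least $1-2/n$, any choice of stationary points in the cells gives fitted densities $\hat f$ with $h_n^2(q,\hat f)\le Cr^d(\log n)^{p+d+1}/n$.
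\end{corollary}

\subsection{Recovery of the conditional prior}

The target of $g$-modeling is $G_{H^*}$ itself. When $x=(1,z^\top)^\top$, as in the simulations of \citet{OY}, the data reveal only one projection of $G_{H^*}(\cdot|z)$ at each $z$. The classical identification argument for random coefficients \citep{BM}, which gives case (a) below, is then unavailable. Case (b) permits any dependence between $x$ and $z$.

\begin{theorem}[Identifiability and consistency]\label{thm:prior}
Suppose that $\theta$ is injective on $\mathcal I$ and that the support of $\lambda$ contains an open interval or all nonnegative integers. Fix $R$ and $H^*\in\cP_R$. Let the observations be i.i.d., with $(x,z)\sim\mu$, $x\ne0$, and $y\sim f_{H^*}(\cdot|x,z)$. Assume one of the following:
\begin{enumerate}
\item[(a)] conditionally on $z$, the direction $x/\|x\|_2$ has a density on the sphere;
\item[(b)] the direction $x/\|x\|_2$ has a density on the sphere, and the $\beta$-marginal of $H^*$ is carried by a Borel set of one-dimensional Hausdorff measure zero.
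\end{enumerate}
Let $\mathcal Z_\mu$ be the support of $z$. If $H\in\cP_R$ and $f_H=f_{H^*}$ almost everywhere, then $G_H(\cdot|z)=G_{H^*}(\cdot|z)$ on $\mathcal Z_\mu$. Moreover, almost surely, every sequence $H_n\in\cP_R$ whose gaps on the first $n$ observations tend to zero satisfies
\[
\sup_{z\in\mathcal Z_\mu}W_1\bigl(G_{H_n}(\cdot|z),G_{H^*}(\cdot|z)\bigr)\to0,
\]
where $W_1$ is the Wasserstein distance.
\end{theorem}

Case (b) includes all priors in the class with countably many regression coefficients, as well as some atomless priors. The competitor $H$ is unrestricted. Zero length cannot be relaxed to finite length.

\begin{proposition}[A circle is not identified]\label{prop:circle}
Let $d=1$, $x=(1,z)^\top$ and $R>0$, and let $G_0$ be the uniform law on a circle contained in $B\subset\mathbb R^2$. There is $H\in\cP_R$ such that, at every $z$, the priors $G_H(\cdot|z)$ and $G_0$ differ but give the same law of $y$.
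\end{proposition}

This is the configuration on either side of the change point in the switching circle simulation of Okazaki and Yano.

\section{Discussion}\label{sec:disc}

For gates of bounded steepness, the first-order check of the iMoE-NPMLE certifies a nearly parametric error and a nearly maximal likelihood. In the worst case it stops certifying consistency at $r=\frac14\log n$.

Stationarity here is tested against all candidate experts. A finite MoE whose parameter gradient vanishes need not pass this test, although its gap can be computed and inserted into \eqref{eq:main}. The dispersion is assumed known, the grid in Section \ref{sec:alg} is exponential in $p+d$, and the logarithmic factors are not optimized.

For slopes as large as those in the simulations of Okazaki and Yano, the factor $e^{4r}$ makes \eqref{eq:main} uninformative. Theorem \ref{thm:lower} shows that no bound valid for all designs avoids this. Its proof uses an irregular design and coefficients on the boundary of $B$. Whether regular designs have a larger threshold remains open.

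\appendix

\section{Entropy of the iMoE class}\label{app:net}

Let $n\ge3$ and $R\le n^2$. By Condition \ref{cond:basic}, the expert densities have a common exponential moment. We can therefore choose $M=C\log n$ and then $K=n^{C}$ so that, for all $\eta\in\mathcal I$,
\begin{equation}\label{eq:trunc}
\int_{|y|>M}\psi(y;\eta)\dd\lambda\le n^{-3},\qquad K^{-1}\le\psi(y;\eta)\le K\quad\text{for }|y|\le M.
\end{equation}
For nonzero finite measures $H$ and $H'$, define the pseudometric
\[
\varrho(H,H')=\sup_{x\in\mathcal X,\ z\in\mathcal Z,\ |y|\le M}\max\Bigl\{\Bigl|\log\frac{\Lambda_H(z)}{\Lambda_{H'}(z)}\Bigr|,\ \Bigl|\log\frac{\Xi_H(y|x,z)}{\Xi_{H'}(y|x,z)}\Bigr|\Bigr\}.
\]
If $\varrho(H,H')\le1/n$, then
\begin{equation}\label{eq:close}
|\log f_H-\log f_{H'}|\le2/n\quad\text{for }|y|\le M,\qquad h_n^2(f_H,f_{H'})\le C/n.
\end{equation}
The second bound follows from \eqref{eq:trunc} and $h^2(f,g)\le\int|f-g|\dd\lambda$.

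\begin{lemma}\label{lem:net}
Every subset of $\cP_R$ contains a $1/n$-net for $\varrho$ of cardinality at most $\exp(C\cE_n)$.
\end{lemma}

The proof combines moment matching \citep{GV} with the parameterization of monotone sets of \citet{Minty}. The exponent $d/2$ of $R$ appears in \citet{SZT} for softmax matrices, with polynomial dependence on the accuracy. Here the dependence must be logarithmic.

\begin{proof}
Fix $H\in\cP_R$. Put $\epsilon=1/(100n)$, $L=C_1\log n$ and $\bar R=R+L$. Since $R\le n^2$, we can choose the constant $C_1\ge1$ so that
\begin{equation}\label{eq:L}
e^{2-L}K^2(3\bar R)^d\le\epsilon.
\end{equation}

\emph{Step 1: experts.} A function analytic and bounded by $A$ in the Bernstein ellipse of parameter $\sigma>1$ around an interval is within $2A\sigma^{-k}/(\sigma-1)$ of a polynomial of degree $k$ on that interval \citep[Theorem 8.2]{Tref}. For $|y|\le M$, the function $\psi(y;\cdot)$ is analytic and bounded by $n^C$ in a fixed ellipse around $\mathcal I$. By \eqref{eq:trunc}, for each $x$ and such $y$, the function $\psi(y;x^\top\beta)$ is within relative error $\epsilon$ of a polynomial in $\beta$ of degree at most $CL$.

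\emph{Step 2: gates.} Let $k(z,\gamma)=e^{\gamma^\top z}/\Lambda_H(z)$ and $m(\gamma)=\max_{z\in\mathcal Z}k(z,\gamma)$. In the dual norm, $\log k$ is $2R$-Lipschitz in $z$, and $\mathcal Z$ has a $1/\bar R$-net of at most $(3\bar R)^d$ points. Since $\int k(z,\gamma)\dd H=1$ for every $z$,
\begin{equation}\label{eq:m}
\int m\dd H\le e^2(3\bar R)^d.
\end{equation}
Call $(z,\gamma)\in\mathcal Z\times\Gamma_R$ active if $k(z,\gamma)\ge e^{-L}m(\gamma)$. Two active pairs satisfy
\[
e^{(\gamma-\gamma')^\top(z-z')}=\frac{k(z,\gamma)k(z',\gamma')}{k(z',\gamma)k(z,\gamma')}\ge e^{-2L}.
\]
Use the coordinates $\tilde z=z(\bar R/L)^{1/2}$ and $\tilde\gamma=\gamma(\bar RL)^{-1/2}$. Both have norm at most $C(\bar R/L)^{1/2}$, and the last inequality becomes $(\tilde\gamma-\tilde\gamma')^\top(\tilde z-\tilde z')\ge-2$.

For $j,l\in\mathbb Z^d$, the box $(j,l)$ is $\{\tilde z\in j+[0,1)^d,\ \tilde\gamma\in l+[0,1)^d\}$. It is active if it contains an active pair. Active pairs from two boxes with the same value of $j+l$ satisfy
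\[
\|\tilde z-\tilde z'\|_2^2\le\|(\tilde z+\tilde\gamma)-(\tilde z'+\tilde\gamma')\|_2^2+4\le4d+4.
\]
Each value of $j+l$ thus belongs to at most $C$ active boxes, so there are at most $C(\bar R/L)^{d/2}$ active boxes. On a box with corner $(z_0,\gamma_0)$,
\[
e^{\gamma^\top z}=e^{\gamma_0^\top(z-z_0)}\,e^{\gamma^\top z_0}\,e^{(\gamma-\gamma_0)^\top(z-z_0)}.
\]
The last exponent is at most $dL$ in absolute value. The last factor is therefore within relative error $\epsilon$ of its Taylor polynomial of degree $CL$.

\emph{Step 3: moment matching.} Consider the function $m$ and, for each active box $(j,l)$, the functions
\[
1\{\tilde\gamma\in l+[0,1)^d\}\,e^{\gamma^\top z_0}\,Q(\beta,\gamma),\qquad Q\text{ a polynomial of degree at most }CL.
\]
By Carath\'eodory's theorem, some $H'\in\cP_R$ with at most $J=C(\bar R/L)^{d/2}L^{p+d}$ atoms gives them the same integrals as $H$.

Fix $x$, $z$ and $|y|\le M$. On the set of $\gamma$ for which $(z,\gamma)$ lies in an active box, $e^{\gamma^\top z}\psi(y;x^\top\beta)$ is within relative error $3\epsilon$ of a linear combination of the matched functions. Off this set it is at most
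\[
e^{-L}m(\gamma)\Lambda_H(z)K\le e^{-L}K^2m(\gamma)\,\Xi_H(y|x,z).
\]
By \eqref{eq:L} and \eqref{eq:m}, we obtain $|\Xi_H-\Xi_{H'}|\le3\epsilon(\Xi_H+\Xi_{H'})+2\epsilon\,\Xi_H$. The same argument with $1$ in place of $\psi$ applies to $\Lambda$. Hence $\varrho(H,H')\le10\epsilon$.

\emph{Step 4: rounding.} Move the atoms of $H'$ to a fixed net of $B\times\Gamma_R$ of mesh $\epsilon/(C\log n)$. Add $\epsilon e^{-2R}K^{-2}/J$ to each weight, and round the logarithms of the weights to multiples of $\epsilon$. Each of these three operations moves the measure by at most $\epsilon$ in $\varrho$. Each atom now has at most $n^C$ possible locations and weights. Thus $\cP_R$ is covered by $n^{CJ}\le\exp(C\cE_n)$ balls of radius $1/(2n)$. Choose one element of the given subset from each ball that meets it.
\end{proof}

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Proposition \ref{prop:compare} and Theorem \ref{thm:pop}}
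\begin{proof}
Both $\Lambda_{H^*}(z)$ and $\Lambda_H(\rho z)/\Lambda_H(z)$ lie in $[e^{-r},e^r]$, the latter because $|(1-\rho)\gamma^\top z|\le r$. This gives the bounds on $\omega$.

Draw $(\beta^*,\gamma^*)\sim H^*$ and $(\beta,\gamma)\sim H$ independently, and let $H^\dagger$ be the law of $(\beta^*,\gamma^*+\rho\gamma)$. Since $r+\rho R=R$, we have $H^\dagger\in\cP_R$. By independence,
\[
\Lambda_{H^\dagger}(z)=\Lambda_{H^*}(z)\Lambda_H(\rho z),\qquad
\Xi_{H^\dagger}(y|x,z)=\Xi_{H^*}(y|x,z)\Lambda_H(\rho z).
\]
Consequently,
\[
\int P_H\dd H^\dagger=e^{2r}\sum_i\omega(z_i)\frac{f_{H^*,i}(y_i)}{f_{H,i}(y_i)},\qquad
\int S_H\dd H^\dagger=e^{2r}\sum_i\omega(z_i).
\]
Integrating $P_H-S_H\le\Delta(H)S_H$ against $H^\dagger$ gives \eqref{eq:compare}. If $r=R$, then $H^\dagger=H^*$, so the inequality is needed only on $\cD$.

The same computation with expectations gives $\E_\mu[\omega(z)\chi^2(f_{H^*}\|f_H)]\le\Delta_\mu(H)$, by Tonelli's theorem. Since $\chi^2\ge0$ and $\omega\ge e^{-4r}$, Theorem \ref{thm:pop} follows.
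\end{proof}

\paragraph{Proof of Proposition \ref{prop:alg}}
\begin{proof}
(i) Let $P_{ij}$ and $S_{ij}$ be the $i$-th summands of $P_j$ and $S_j$, and put $v=1-S_j/P_j$. The vertex update increases $\ell$ by
\[
\sum_i\log(1+tP_{ij})-\sum_i\log(1+tS_{ij})\ge\log(1+tP_j)-tS_j=-\log(1-v)-v\ge v^2/2.
\]
While $\Delta_\cD>\tau$, we have $v\ge\tau/2$. The claim follows because $|\ell|\le CnY$ on $\cP_R$.

(ii) We follow the argument of \citet{AMA}. Constants in this part may depend on the data and on $\cD$. Put $a_j=\sqrt{\alpha_j}$ and $F(a)=\ell(\sum_ja_j^2\delta_{(\beta_j,\gamma_j)})$. The function $F$ is scale invariant and real analytic for $a\ne0$, and $\partial_jF=2a_j(P_j-S_j)$. The update is $a^+=\tilde a/\|\tilde a\|_2$ with $\tilde a_j=a_j(P_j/S_j)^{1/2}$.

Apply Jensen's inequality to the numerators of the likelihood and $\log u\le u-1$ to the denominators. Since $\sum_j\alpha_jP_j=\sum_j\alpha_jS_j=n$, we get
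\[
F(a^+)-F(a)\ge\sum_j\alpha_jP_j\log\frac{P_j}{S_j}\ge\sum_j\alpha_j\bigl(\sqrt{P_j}-\sqrt{S_j}\bigr)^2.
\]
On the unit sphere, $P_j$ and $S_j$ are bounded above and away from zero. Hence
\[
\|\tilde a-a\|_2^2\le C\{F(a^+)-F(a)\},\qquad \|\nabla F(a)\|_2\le C\|\tilde a-a\|_2,\qquad \|a^+-a\|_2\le2\|\tilde a-a\|_2.
\]

Let $\bar a$ be a limit point of the iterates $a^k$, so that $e_k=F(\bar a)-F(a^k)$ decreases to zero. If some $e_k$ is zero, the sequence is eventually constant. Otherwise we use the \L ojasiewicz inequality for analytic functions, which gives $\nu\in(0,1)$ such that $|F(a)-F(\bar a)|^\nu\le C\|\nabla F(a)\|_2$ near $\bar a$. For $a^k$ in that neighborhood,
\[
\|\tilde a^k-a^k\|_2\le C(e_k-e_{k+1})e_k^{-\nu}\le C(e_k^{1-\nu}-e_{k+1}^{1-\nu}).
\]
Starting from an iterate close enough to $\bar a$, these bounds telescope. The sequence stays in the neighborhood and has finite length. Thus $a^k\to\bar a$ and $\|\tilde a^k\|_2\to1$. If $P_j>S_j$ at $\bar a$, then the positive numbers $a^k_j$ would eventually grow geometrically, which is impossible on the sphere.

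(iii) The function $\log(P_H/S_H)$ is $CY$-Lipschitz in $(\beta,\gamma)$, because the logarithm of each summand in \eqref{eq:PS} is.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
\begin{proof}
We use the following consequence of Markov's inequality and of $e^u\le1+u+u^2$ for $|u|\le1$. If the $U_i$ are independent, $|U_i|\le1$ and $0<\nu\le1$, then with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:bern}
\sum_iU_i\le\sum_i\E U_i+\nu\sum_i\E U_i^2+s/\nu.
\end{equation}

\emph{Step 1: a fixed pair.} Fix $H$ and $H^*$, write $f_i=f_{H,i}$ and $g_i=f_{H^*,i}$, and put
\[
\xi_i=\frac{g_i-f_i}{g_i+f_i}=\tanh\Bigl(\frac12\log\frac{g_i}{f_i}\Bigr),\qquad
V_i=\int\frac{(g_i-f_i)^2}{g_i+f_i}\dd\lambda,\qquad a_i=h^2(q_i,g_i).
\]
Then $h^2(g_i,f_i)\le V_i\le2h^2(g_i,f_i)$. From $\int\xi_i(g_i+f_i)\dd\lambda=0$ and $\int\xi_i(g_i-f_i)\dd\lambda=\int\xi_i^2(g_i+f_i)\dd\lambda=V_i$, we get
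\begin{equation}\label{eq:moments}
\int\xi_ig_i\dd\lambda=V_i/2,\qquad\int\xi_i^2g_i\dd\lambda\le V_i.
\end{equation}
Now $q_i-g_i=2\sqrt{g_i}(\sqrt{q_i}-\sqrt{g_i})+(\sqrt{q_i}-\sqrt{g_i})^2$, and
\begin{equation}\label{eq:qg}
q_i\le2g_i+2(\sqrt{q_i}-\sqrt{g_i})^2.
\end{equation}
By the Cauchy--Schwarz inequality and $|\xi_i|\le1$,
\[
\E\xi_i(y_i)\ge V_i/2-2\sqrt{V_ia_i}-a_i\ge V_i/4-5a_i,\qquad \E\xi_i^2(y_i)\le2V_i+2a_i.
\]
Let $Z(H,H^*)=\sum_i\omega(z_i)\xi_i(y_i)$, with $\omega$ from \eqref{eq:omega}. Apply \eqref{eq:bern} to $U_i=-\omega(z_i)\xi_i(y_i)$ with $\nu=1/16$, and use $\omega^2\le\omega\le1$. With probability at least $1-e^{-s}$,
\begin{equation}\label{eq:Z}
\begin{split}
Z(H,H^*)&\ge\frac18\sum_i\omega(z_i)V_i-6\sum_ia_i-16s\\
&\ge\frac{e^{-4r}}8\,nh_n^2(f_{H^*},f_H)-6nh_n^2(q,f_{H^*})-16s.
\end{split}
\end{equation}

\emph{Step 2: all pairs.} Take $1/n$-nets of $\cP_R$ and of $\cP_r$ from Lemma \ref{lem:net}. With $s=t+C\cE_n$, inequality \eqref{eq:Z} holds for all pairs of net points, except with probability $e^{-t}$.

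Let $N$ be the number of units with $|y_i|>M$. By \eqref{eq:bern} with $\nu=1$, we have $N\le2\E N+t$, except with probability $e^{-t}$. On this event, \eqref{eq:trunc} and \eqref{eq:qg} give
\begin{equation}\label{eq:N}
N\le4nh_n^2(q,f_{H^*})+1+t\qquad\text{for every }H^*\in\cP_r.
\end{equation}

Given an arbitrary pair $(H,H^*)$, let $(H_1,H_1^*)$ be a pair of net points within $1/n$ of it. Their weights $\omega$ differ by at most $3/n$, because the logarithms of the weights do and $\omega\le1$. By \eqref{eq:close}, their functions $\xi_i$ differ by at most $2/n$ for $|y|\le M$. Therefore
\begin{equation}\label{eq:transfer}
Z(H_1,H_1^*)\le Z(H,H^*)+5+2N.
\end{equation}

\emph{Step 3: the gap.} For $u>0$ we have $2(u-1)/(u+1)\le u-1$. Proposition \ref{prop:compare} thus gives $Z(H,H^*)\le n\Delta(H)/2$. Combine this with \eqref{eq:N}, \eqref{eq:transfer}, and \eqref{eq:Z} for the net pair. Using \eqref{eq:close} to replace $H_1^*$ by $H^*$ in the approximation term, we obtain
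\[
h_n^2(f_{H_1^*},f_{H_1})\le Ce^{4r}\Bigl\{\Delta(H)+h_n^2(q,f_{H^*})+\frac{\cE_n+t}n\Bigr\}.
\]
The triangle inequality and \eqref{eq:close} yield \eqref{eq:main}. The gap entered only through Proposition \ref{prop:compare}, so the assertion about $\Delta_\cD$ holds on the same event.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:gap}}
\begin{proof}
Let $\mathcal N$ be the net of $\cP_R$, and put $s=\log(n|\mathcal N|)\le C\cE_n$. Except with probability $n^{-2}$, all $|y_i|$ are at most $M$. Moving $H$ to its net point then changes $\ell$ by at most $2$.

For $H\in\mathcal N$ we have $\E\exp[\{\ell(H)-\ell(H^*)\}/2]\le\exp\{-nh_n^2(q,f_H)/2\}$. By Markov's inequality, a union bound and \eqref{eq:close}, except with further probability $1/n$,
\[
\ell(H)-\ell(H^*)\le-\tfrac n2h_n^2(q,f_H)+C\cE_n\qquad\text{for all }H\in\cP_R.
\]
This proves the bound for $\hat H$, and also $\ell(\hat H)-\ell(H^*)\le C\cE_n$.

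For the other direction, let $H\in\mathcal N$. The inequality $u\le\tanh u+|u|\tanh^2u$ and \eqref{eq:trunc} give
\[
\ell(H^*)-\ell(H)\le2\sum_i\xi_i(y_i)+C(\log n)\sum_i\xi_i^2(y_i).
\]
By \eqref{eq:bern} and \eqref{eq:moments}, both sums are at most $2\sum_iV_i+s$ for all $H\in\mathcal N$, except with probability $2/n$. Hence $\ell(H^*)-\ell(H)\le C(\log n)\{nh_n^2(q,f_H)+\cE_n\}$ for all $H\in\cP_R$. Theorem \ref{thm:main} with $t=\log n$ completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We take $\lambda=N(0,1)$, so that $\psi(y;\eta)=e^{\eta y-\eta^2/2}$. The design has two large groups near $z=-1$, which prefer different experts, and three units near $z=1$. A new expert with a mild slope helps one group less than it hurts the other. A new expert with a steep slope is blocked by the first distant unit. The other two distant units fix the shape of the normalizing constant.

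\emph{Step 1: construction.} Choose an integer $k\ge13$ with $4\log k/\log(80k-1)\ge4-\varepsilon$, and put
\[
a=\frac1{8k},\quad \pi_0=\frac1{80k},\quad \delta=\frac{\log(80k-1)}r,\quad T=\frac{2\log k}\delta,\quad \delta'=\frac{\log9}R,\quad c_0=\frac1{3000}.
\]
Then $2T\ge(4-\varepsilon)r$. Take $r_0$ so large that $\delta,\delta'\le1$ and $c_0^{\delta/2}\ge1/2$.

Let $H^*$ have atoms $(\beta,\gamma)=((1,0,\frac12),-r)$ and $((0,1,\frac12),r)$, with weights such that the second gate equals $\pi_0$ at $z=-1$. Since $e^{2r\delta}=\{(1-\pi_0)/\pi_0\}^2$, this gate equals $1-\pi_0$ at $z=-1+\delta$. Put
\[
m=\Bigl\lfloor\min\Bigl\{\frac{c_0e^{2T}}7,\ \frac{n-3}{k+1}\Bigr\}\Bigr\rfloor,\qquad q_0=(1-\pi_0)N(a,1)+\pi_0N(-1,1).
\]
The design and the resulting laws of the responses are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
units & $x$ & $z$ & law of $y$\\
\hline
group $-$ ($km$ units) & $(a,-1,0)$ & $-1$ & $q_0$\\
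group $+$ ($m$ units) & $(-1,a,0)$ & $-1+\delta$ & $q_0$\\
unit 1 & $(0.1,0.1,0)$ & $1$ & $N(0.1,1)$\\
unit 2 & $(0,0,1)$ & $1-\delta'$ & $N(0.5,1)$\\
unit 3 & $(0,0,1)$ & $1$ & $N(0.5,1)$\\
any remaining units & $(0,0,0)$ & $-1$ & $N(0,1)$\\
\hline
\end{tabular}
\end{center}

Let $s_\pm(\eta)$ be the average of $\psi(y_i;\eta)-1$ over group $\pm$. Its mean is $(1-\pi_0)e^{a\eta}+\pi_0e^{-\eta}-1$, whose derivative lies in $[0.7a,1.1a]$ on $[-1,a]$. The law $q_0$ depends only on $\varepsilon$. By the uniform law of large numbers, once $r_0$ and $n_0$ make $m$ large, we have $a/2\le s_\pm'\le2a$ on $[-1,a]$ with probability at least $0.9$. Independently, the event $\{y_1\le-0.1,\ y_2\le0,\ y_3\ge1\}$ has probability $\Phi(-0.2)\Phi(-0.5)^2>0.04$.

We work on the intersection, which has probability above $1/30$. Since $s_\pm(0)=0$, every $\beta\in B$ then satisfies
\begin{equation}\label{eq:scores}
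\begin{gathered}
s_-(a\beta_1-\beta_2)\le2a^2\beta_1-\frac a2\beta_2,\qquad
s_+(a\beta_2-\beta_1)\le2a^2\beta_2-\frac a2\beta_1,\\
\psi(y_1;x_1^\top\beta)-1\le-\frac{\beta_1+\beta_2}{200}.
\end{gathered}
\end{equation}
Write $\ell=\ell_1+\ell_2$, where $\ell_2$ is the contribution of units 2 and 3. Define
\[
\zeta_H(z)=e^{-R(z+1)}\frac{\Lambda_H(-1)}{\Lambda_H(z)},\qquad \mathcal U=\{H\in\cP_R:\zeta_H(1)>c_0\}.
\]
The set $\mathcal U$ is weakly open.

\emph{Step 2: $\ell_1\le0$ on $\mathcal U$.} The function $\zeta_H$ is log-concave and nonincreasing, with $\zeta_H(-1)=1$. Hence $1/2\le c_0^{\delta/2}\le\zeta_H(-1+\delta)\le1$ for $H\in\mathcal U$. From $\log f\le f-1$,
\[
\ell_1(H)\le\int\sum_{i\ne2,3}\frac{e^{\gamma z_i}}{\Lambda_H(z_i)}\{\psi(y_i;x_i^\top\beta)-1\}\dd H.
\]
With $u=\gamma+R\ge0$, we have $e^{\gamma z}/\Lambda_H(z)=e^{u(z+1)}\zeta_H(z)\cdot e^{-\gamma}/\Lambda_H(-1)$. Up to the last factor, which is positive and common to all units, the total weights of the two groups and of unit 1 are
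\[
W_-=km,\qquad W_+\in[\tfrac12me^{u\delta},\,me^{u\delta}],\qquad W_0\ge c_0e^{2u}.
\]
By \eqref{eq:scores}, the integrand is at most a positive multiple of
\[
\Bigl\{\frac a2(4aW_--W_+)-\frac{W_0}{200}\Bigr\}\beta_1+\Bigl\{\frac a2(4aW_+-W_-)-\frac{W_0}{200}\Bigr\}\beta_2.
\]
The first coefficient is negative because $4aW_-=m/2\le W_+$. If $u\le T$, then $e^{u\delta}\le k^2$ and $4aW_+\le km/2$, so the second coefficient is negative. If $u>T$, it is negative because
\[
2a^2W_+\le\frac m{32}e^{(u-T)\delta}\le\frac m{32}e^{2(u-T)}\le\frac{c_0e^{2u}}{224}\le\frac{W_0}{200}.
\]
Since $\beta_1,\beta_2\ge0$, we conclude that $\ell_1(H)\le0$.

\emph{Step 3: every global maximizer of $\ell_2$ lies in $\mathcal U$.} Put $\phi_2=\psi(y_2;\beta_3)/\psi(y_2;0)$ and $\phi_3=\psi(y_3;\beta_3)/\psi(y_3;1)$. Since $y_2\le0$ and $y_3\ge1$, both lie in $(0,1]$, and
\begin{equation}\label{eq:phi}
\phi_2+\phi_3\le e^{-\beta_3^2/2}+e^{-(1-\beta_3)^2/2}\le2e^{-1/8}<1.77.
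\end{equation}
Let $\mathrm dH^z=e^{\gamma z}\dd H/\Lambda_H(z)$ and $F_i=\int\phi_i\dd H^{z_i}$. Up to an additive constant, $\ell_2(H)=\log(F_2F_3)$. Since $e^{2R\delta'}=81$, atoms at $(0,-R)$ and $((0,0,1),R)$ can be weighted so that the second gate is $0.1$ at $z_2$ and $0.9$ at $z_3$. This gives $F_2F_3\ge0.81$. A maximizer $H$ of $\ell_2$ therefore has $F_2+F_3\ge1.8$.

The necessary condition stated after \eqref{eq:PS}, applied to these two units, gives
\[
\Bigl(\frac{\phi_2}{F_2}-1\Bigr)+\frac{\Lambda_H(z_2)}{\Lambda_H(z_3)}\,e^{\gamma\delta'}\Bigl(\frac{\phi_3}{F_3}-1\Bigr)\le0,
\]
with equality on the support of $H$. At a support point with $|\gamma|<R$, the derivative in $\gamma$ would vanish. This would force $\phi_3=F_3$ and then $\phi_2=F_2$, contradicting \eqref{eq:phi}. So $H$ is carried by $\{\gamma=\pm R\}$.

Let $w(z)=H^z(\gamma=-R)$, a nonincreasing function. The conditional law of $\beta$ given $\gamma$ under $H^z$ does not depend on $z$. Hence $F_2\le w(z_2)+\int\phi_2\dd H^{z_3}$, and \eqref{eq:phi} gives $w(z_2)\ge1.8-1.77=0.03$. It follows that
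\[
\zeta_H(1)=\frac{w(1)}{w(-1)}\ge w(1)\ge e^{-2R\delta'}w(z_2)\ge\frac{0.03}{81}>c_0.
\]

\emph{Step 4: conclusion.} The function $\ell_2$ does not depend on $(\beta_1,\beta_2)$. It therefore has a global maximizer $H_0$ carried by $\{\beta_1=\beta_2=0\}$, and $\ell_1(H_0)=0$. By Step 3, the maximum of $\ell_2$ on the compact set $\cP_R\setminus\mathcal U$ is strictly below $\ell_2(H_0)$. Any $H$ whose fitted values at units 2 and 3 are close enough to those of $H_0$ thus lies in $\mathcal U$. For such $H$, Step 2 gives
\[
\ell(H)\le\ell_2(H)\le\ell_2(H_0)=\ell(H_0).
\]
So $H_0$ is a local maximizer. It fits $N(0,1)$ to both groups, and therefore
\[
h_n^2(f_{H^*},f_{H_0})\ge\frac{(k+1)m}n\,h^2\bigl(q_0,N(0,1)\bigr)\ge c\min\{1,e^{(4-\varepsilon)r}/n\}.\qedhere
\]
\end{proof}

\paragraph{Proof of Corollary \ref{cor:cells}}
\begin{proof}
We have $e^{\gamma^\top z}=e^{\gamma^\top c_k}\exp\{(\gamma/r)^\top r(z-c_k)\}$. Absorbing the first factor into the mixing measure shows that, in the new coordinates, the truth in each cell comes from $\cP_1$. Apply Theorem \ref{thm:main} with both slope bounds equal to $1$ and $t=2\log n$ to each cell with at least three units. There are at most $n$ such cells. Each contributes at most $C(\log n)^{p+d+1}$ to $nh_n^2$, and each remaining cell contributes at most $4$.
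\end{proof}

\paragraph{Proof of Theorem \ref{thm:prior}}
\begin{proof}
\emph{Step 1: projections.} Suppose that a finite signed measure $\nu$ on $\mathcal I$ satisfies $\int\psi(y;\eta)\dd\nu(\eta)=0$ for $\lambda$-almost all $y$. The left side is entire in $y$, so under either assumption on $\lambda$ it vanishes at all nonnegative integers. Polynomials in $e^{\theta(\eta)}$ are dense in $C(\mathcal I)$, and hence $\nu=0$. Thus $f_H=f_{H^*}$ implies that, for $\mu$-almost all $(x,z)$,
\begin{equation}\label{eq:proj}
x^\top\beta\text{ has the same law under }G_H(\cdot|z)\text{ and }G_{H^*}(\cdot|z).
\end{equation}

\emph{Step 2: case (a).} For almost every $z$ and every integer $j\ge1$, the homogeneous polynomial $x\mapsto\int(x^\top\beta)^j\dd(G_H-G_{H^*})(\beta|z)$ vanishes on a set of directions of positive measure. It therefore vanishes identically. The two compactly supported priors have the same moments and coincide.

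\emph{Step 3: case (b).} We use a Fubini argument of the kind found in almost sure embedding theorems \citep{BGS}. Let $\pi$ and $\pi^*$ be the $\beta$-marginals of $H$ and $H^*$. Let $\mathcal S\subset B$ be a $\sigma$-compact set of zero length carrying $\pi^*$. Consider the $\sigma$-compact set
\[
E=\{(u,\beta)\in\mathbb S^{p-1}\times B:\ u^\top\beta=u^\top\beta'\text{ for some }\beta'\in\mathcal S\setminus\{\beta\}\}.
\]
Fix $\beta$ and $\delta>0$. The set $\mathcal S\cap\{\beta':\|\beta'-\beta\|_2\ge\delta\}$ can be covered by balls, centered at points $\beta^{(j)}$ of that set, whose radii $\sigma_j$ have arbitrarily small sum. If $u^\top\beta=u^\top\beta'$ with $\beta'$ in the $j$-th ball, then $|u^\top(\beta^{(j)}-\beta)|\le\sigma_j$. Such $u$ have surface measure at most $C\sigma_j/\delta$. Hence $\{u:(u,\beta)\in E\}$ is null for every $\beta$.

By Fubini's theorem, for almost every $u$ the section $E_u$ is $(\pi+\pi^*)$-null. Because $G_H(\cdot|z)\ll\pi$ and $G_{H^*}(\cdot|z)\ll\pi^*$, this section is null for both priors at \emph{every} $z$. For $\mu$-almost all $(x,z)$, the direction $u=x/\|x\|_2$ has this property and \eqref{eq:proj} holds. For compact $A\subset\mathcal S$, the set $\{\beta\in B:u^\top\beta\in u^\top A\}$ differs from $A$ by a subset of $E_u$. Thus $G_H(A|z)=G_{H^*}(A|z)$. Since $G_{H^*}(\mathcal S|z)=1$, the two priors coincide.

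In both cases, continuity in $z$ extends the equality to all of $\mathcal Z_\mu$.

\emph{Step 4: consistency.} Apply Theorem \ref{thm:main} conditionally on the design, with $r=R$ and $t=2\log n$. By the Borel--Cantelli lemma, almost surely $h_n^2(f_{H^*},f_{H_n})\to0$ for every sequence with vanishing gaps. The empirical design also converges weakly to $\mu$ almost surely.

By Scheff\'e's lemma, $h^2(f_H(\cdot|x,z),f_{H^*}(\cdot|x,z))$ is jointly continuous on the compact set $\cP_R\times\mathcal X\times\mathcal Z$. Every weak limit point $H$ of $(H_n)$ therefore satisfies $f_H=f_{H^*}$ almost everywhere, and so has the prior $G_{H^*}$ on $\mathcal Z_\mu$. Uniform convergence follows because $(H,z)\mapsto G_H(\cdot|z)$ is uniformly continuous for $W_1$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:circle}}
\begin{proof}
Parameterize the circle by $\beta=\beta_0+\sigma(\cos\varphi,\sin\varphi)^\top$, and write $\Gamma_R=[-R,R]$. Put $g(\gamma)=R^2-\gamma^2$. For small $\epsilon>0$,
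\[
\mathrm dH=\bigl\{1+\epsilon g(\gamma)\sin\varphi+\epsilon g'(\gamma)\cos\varphi\bigr\}\frac{\mathrm d\varphi}{2\pi}\frac{\mathrm d\gamma}{2R}
\]
is a probability measure. Integration by parts gives $\int_{-R}^Rg'e^{\gamma z}\dd\gamma=-z\int_{-R}^Rge^{\gamma z}\dd\gamma$. Hence $G_H(\cdot|z)$ has density $1+\epsilon v(z)(\sin\varphi-z\cos\varphi)$ with respect to $G_0$, for some $v(z)>0$. In particular, $G_H(\cdot|z)\ne G_0$.

Reflection in the line through $\beta_0$ with direction $x=(1,z)^\top$ preserves $G_0$ and $x^\top\beta$, and it reverses the sign of $\sin\varphi-z\cos\varphi$. The two priors therefore give the same law of $x^\top\beta$, and hence of $y$.
\end{proof}

\end{document}
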